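# Worst-Case Particle Rates for Twisted Inpainting in Exact Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Twisted Diffusion Sampler (TDS) converges to the correct conditional distribution as its number of particles grows. We study how fast this can be guaranteed to happen in inpainting. We assume exact reverse kernels, an exact final step, and one sub-Gaussian observed coordinate drawn from the model. The prior ranges over a class, in any dimension, defined by bounded information leakage.

Consider a geometric schedule with many levels $T$ and a total variation tolerance $\varepsilon$ between $e^{-\sqrt T}$ and a small constant. Let the Gaussian twist have $c$ times the noise variance, and let a fixed share of the proposals be unguided. The worst-case particle count is then $(T/\varepsilon)^{1/\alpha(c)}$, up to arbitrarily small slack in the exponent, where
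$$\alpha(c)=c/4\quad(c\le2),\qquad \alpha(c)=1-1/c\quad(c\ge2).$$
The TDS choice $c=1$ therefore costs a fourth power. With fully guided proposals the count is superpolynomial. With the twist variance matched to the true conditional variance it is at least $\exp(\Omega((T/\varepsilon)^{1/3}))$. An unguided sampler with an exponential-tailed twist needs a nearly linear number.

## 1 Introduction

Conditioning a pretrained diffusion model usually involves an approximation to the likelihood of the observation given a noisy state. Wu et al. [1] place this approximation inside sequential Monte Carlo (SMC) as a *twisting function*. Their sampler, TDS, becomes exact as the number of particles $K$ tends to infinity.

In inpainting, for example, one observes some coordinates $y$ of the data. TDS twists by a Gaussian density for $y$, centered at the denoiser's prediction, with variance equal to the current noise variance. It also shifts each proposal along the gradient of the log twist. Wu et al. present this variance as a convenient default and suggest that the conditional variance of $y$ might do better.

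Asymptotic exactness cannot distinguish these choices. Finite-particle guarantees are now available [2–5], but they assume that the twist is accurate or that the scores and weights are regular. The rate that the denoiser-based twist itself delivers has remained undetermined.

We determine this rate when the diffusion model and the last step are exact. The error is averaged over a sub-Gaussian observation, and the worst case is taken over priors of bounded leakage (Section 3.1). Our results are as follows.

(i) For a fixed number of observed coordinates and partly unguided proposals, we prove error $O(TK^{-\alpha})$ for every $\alpha<\alpha(c)$. The bound is independent of the ambient dimension and assumes no smoothness of the denoiser. An exponential-tailed twist attains every $\alpha<1$.

(ii) We construct priors with one observed coordinate which show that no exponent above $\alpha(c)$ is possible for the Gaussian twist.

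(iii) With the same construction, fully guided proposals have worst-case error decaying more slowly than every power of $K$. Matching the conditional variance leaves an error of at least an inverse power of $\log K$.

The priors in (ii) and (iii) depend on $K$ and on the schedule, which must reach sufficiently small noise. These results limit uniform rates and are compatible with convergence for each fixed prior.

## 2 Background: Inpainting and twisted sequential Monte Carlo

**Diffusion models.** Let $X^0\sim q$ on $\mathbb R^d$, and let $Y=X^0_M\in\mathbb R^m$ be its observed coordinates. Given $0<\sigma_1<\dots<\sigma_T$, let $X^t$ be $X^0$ plus an independent Brownian motion evaluated at time $\sigma_t^2$. Write $p_t(x)$ and $p_t(x\mid y)$ for the marginal and conditional densities of $X^t$, and $p(x^t\mid x^{t+1})$ for the exact reverse kernel. Define
$$\hat y_t(x)=\mathbb E[Y\mid X^t=x],\qquad V_t(x)=\operatorname{Var}(Y\mid X^t=x),\qquad L_t(x)=\frac{p_t(x\mid y)}{p_t(x)}.$$
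We often suppress dependence on $y$.

**Twisted SMC.** Fix positive twisting functions $\psi_t$ and positive proposal densities $r_t$. Draw $K$ particles from $p_T$ and give them weights $w_T=\psi_T$. For $t=T-1,\dots,1$:

- *resample* $K$ paths multinomially according to their weights;
- *propose* $x^t\sim r_t(\cdot\mid x^{t+1})$ independently for each path;
- *weight* by $w_t=\dfrac{p(x^t\mid x^{t+1})\,\psi_t(x^t)}{r_t(x^t\mid x^{t+1})\,\psi_{t+1}(x^{t+1})}$.

As in [1, Appendix A.4], the last step is exact. We take $\psi_1\propto L_1$, select one particle by its final weight, and output a draw from the law of $X^0$ given $X^1=x^1$ and $Y=y$. The error is
$$\operatorname{err}(K)=\mathbb E_Y\,\mathrm{TV}\big(\text{law of the output given }Y,\ q(\cdot\mid Y)\big).$$

**Twists and proposals.** For $t\ge2$, a Gaussian twist is $\psi_t(x)=\mathcal N(y;\hat y_t(x),v_t)$. We call it *scaled* if $v_t=c\sigma_t^2I$ and *matched* if $v_t=cV_t(x)$.

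An *unguided* move is a draw from $p(\cdot\mid x^{t+1})$. A *guided* move adds to that draw the shift
$$(\sigma_{t+1}^2-\sigma_t^2)\,\nabla\log\psi_{t+1}(x^{t+1}).\tag{1}$$
We let $r_t$ be the mixture that is guided with probability $\theta\in[0,1]$. The choices of TDS are the scaled twist with $c=1$ and $\theta=1$.

## 3 The particle exponent: how the twist sets the rate

We first describe the class of priors. We then explain where $\alpha(c)$ comes from, and finally turn to guidance and matched variances.

### 3.1 Priors with bounded leakage

Some restriction is to be expected, since posterior sampling is cryptographically hard for general diffusion priors [6]. Ours limits how much the noisy hidden coordinates reveal about details of $y$ below the noise level.

Let $p_t(z\mid y)$ be the density of the hidden coordinates of $X^t$ given $Y=y$. We assume:

- **(A1)** $\sigma_T=1$ and $\sigma_{t+1}\le2\sigma_t$ for all $t$.
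- **(A2)** $\mathbb P(|Y_i|>u)\le2e^{-u^2/2}$ for all $i$ and $u\ge0$.
- **(A3)** For every $t$ and every axis-parallel cube $Q\subset\mathbb R^m$ of side $\sigma_t$,
$$\int\sup_{y\in Q}p_t(z\mid y)\,dz\le\Lambda.$$

The logarithm of this integral is a local version of maximal leakage [7].

Assumption (A3) allows singular and multimodal priors. If the hidden coordinates are an $\ell$-Lipschitz function of $Y$, chosen at random independently of $Y$, one may take $\Lambda=e^{\ell m}$. This follows from Sudakov–Fernique comparison and Vitale's inequality [8], which states that $\mathbb E\exp\sup_i(G_i-\frac12\mathbb EG_i^2)\le\exp\mathbb E\sup_iG_i$ for bounded centered Gaussian processes. For a finite mixture of priors one may add the components' values of $\Lambda$, however far apart the components are.

### 3.2 The exponent of a scaled twist

**Two clusters.** The following calculation motivates the result. Take two clusters $a$ noise units apart, one narrower and lighter than the other by a factor $e^{-\lambda a^2/2}$. The denoiser switches between them at distance $(1-\lambda)a/2$ from the light cluster.

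The probability that the data come from the light cluster and the noise crosses this point is about $e^{-(1+\lambda)^2a^2/8}$. Just beyond that point, the scaled twist underestimates the likelihood by a factor of about $e^{(\lambda+1/c)a^2/2}$. Resampling discards such states once this factor exceeds $K$. This suggests a lost probability of $K^{-\alpha(c)}$, where
$$\alpha(c)=\min_{0\le\lambda\le1}\frac{(1+\lambda)^2}{4(\lambda+1/c)}=\begin{cases}c/4,&0<c\le2,\\ 1-1/c,&c\ge2.\end{cases}\tag{2}$$

**The general case.** No prior in our class has a worse exponent, and the losses at different noise levels can accumulate in the output.

**Theorem 1 (Informal).** *Assume (A1)–(A3), and fix $m$, $\Lambda$ and $\theta<1$. The scaled twist satisfies $\operatorname{err}(K)=O(TK^{-\alpha})$ for every $\alpha<\alpha(c)$, uniformly over priors, dimensions and schedules. For every $\alpha>\alpha(c)$, this uniform bound fails with $m=1$ and a sufficiently large constant $\Lambda$.*

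Thus widening the Gaussian improves the exponent, but no fixed width attains the rate $1/K$. The twist $\exp(-|y-\hat y_t(x)|/\sigma_t)$ attains every exponent below one under the same assumptions. Appendices B and C contain the full statements and proofs.

### 3.3 Full guidance and matched variances

Between two equal clusters the denoiser has slope of order $a^2$, so the shift (1) is of order $a^3$. The guided move then overshoots the states that the true conditional path would visit.

A matched twist fails for a different reason. If the correct cluster has small posterior probability $\delta$, the conditional variance can be as small as $\delta$ times the squared gap. The twist then penalizes that cluster by $e^{-\Omega(1/\delta)}$.

**Theorem 2 (Informal).** *Let $m=1$ and let $K$ be large. Take a geometric schedule with fixed ratio satisfying (A1) and $\log K\le T\le K^{1/12}$. Each of the following holds for some prior, depending on $K$ and the schedule, that satisfies (A2) and (A3) with constant $\Lambda$.*

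1. *For a scaled twist with any fixed $c$ and $\theta=1$, $\operatorname{err}(K)\ge\exp(-O((\log K)^{1/3}))$.*
2. *For a matched twist with any fixed $c\ge1$ and any $\theta$, $\operatorname{err}(K)=\Omega((\log K)^{-2})$.*

Both follow from Theorem 4 in Appendix C, which also covers other schedules.

## 4 Related work

**Finite-particle guarantees.** Strasman et al. [2] bound particle and model errors under dissipative scores and bounded potentials. Li et al. [3] give a finite-particle bound for twisted bridges under regularity conditions. Zhu and Lu [4] assume uniform control of the twist's Bellman error.

The closest general result is that of Golowich et al. [5]. They bound total variation error through $\chi^2$ divergences or tail probabilities of the ratio between true and twisted targets. They take those quantities as given, whereas we derive the relevant moments from Gaussian denoising and prove that the resulting exponent is attained.

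**Lower bounds.** Zhu et al. [9] give a Brownian example with error $\Theta(T/K)$. The papers [4, 5] prove horizon lower bounds for abstract value functions, and the hardness result of [6] uses a growing number of measurements. Our examples have one measurement and use the twist determined by the exact denoiser.

**Choice of twist and proposal.** Conditional covariances are used for guidance by Boys et al. [10]. The danger of light-tailed predictive approximations is known for auxiliary particle filters [11], and defensive mixture proposals go back to Hesterberg [12]. Gao and Jiao [13] study the large denoiser slopes produced by competing clusters. To our knowledge, the exponent (2) and the rates in Theorem 2 are new.

**Proof techniques.** Lemma 1 adapts the second-moment expansion for particle systems [14, 15]. Lemma 2 uses a localized form of the density–score inequality of Jiang and Zhang [16]. Inequality (7) is an exponential form of a moment bound in [17]. Lemma 3 builds on the missed-event argument for importance sampling [18].

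## 5 Case study: particle counts on a geometric schedule

Let $m=1$ and $\sigma_t=(1+\kappa)^{t-T}$, with $0<\kappa\le1$. Let $K^*$ be the least integer such that $\operatorname{err}(K)\le\varepsilon$ for all $K\ge K^*$ and all priors satisfying (A2) and (A3). Set $K^*=\infty$ if there is none.

**Corollary.** *Fix $c,\kappa,\theta$, a slack $\eta>0$, and a sufficiently large constant $\Lambda$. There are $C,T_0,\varepsilon_0>0$ such that the following bounds hold whenever $T\ge T_0$ and $e^{-\sqrt T}\le\varepsilon\le\varepsilon_0$.*

| Twist | Proposal | Particle count |
|---|---|---|
| Exponential-tailed | $\theta=0$ | $K^*\le(T/\varepsilon)^{1+\eta}$ |
| Scaled | $\theta<1$ | $(T/\varepsilon)^{1/\alpha(c)-\eta}\le K^*\le(T/\varepsilon)^{1/\alpha(c)+\eta}$ |
| Scaled | $\theta=1$ | $K^*\ge\exp(\log^3(T/\varepsilon)/C)$ |
| Matched, $c\ge1$ | any $\theta$ | $K^*\ge\exp((T/\varepsilon)^{1/3}/C)$ |

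*Proof.* The upper bounds follow from Theorem 3. For the lower bounds we may assume $1/\alpha(c)-\eta>1$. Take $K$ to be the integer part of the claimed bound, and apply Theorem 4 with a sufficiently smaller slack. Since $\log\log K=O(\sqrt T)$, at least $T/2$ levels are usable. The positive term in that theorem is then at least $2\varepsilon$, and the subtracted term is $o(\varepsilon)$. ∎

Theorem 4 also applies to the schedule $\sigma_t^2=t/T$ of [1] when $2\log^2K\le T\le K^{1/12}$. With $\kappa=0.4$, the level $t=2$ is usable. For $c=1$, its three cases give priors on $\mathbb R^4$ with errors of order at least $K^{-1/4-\eta}$, $\exp(-C(\log K)^{1/3})$ and $(\log K)^{-3}$.

## 6 Discussion

In our setting the tails of the twist govern its worst-case rate. Matching the conditional mean and variance gives the best Gaussian approximation in forward Kullback–Leibler divergence, yet it admits no polynomial rate. Exponential tails and a share of unguided moves give a rate close to $T/K$.

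The analysis has limitations. It excludes learning and discretization errors, and it uses multinomial resampling at every level. The upper bound deteriorates exponentially with $m$, so it does not identify the best twist for many observed pixels and few particles. We do not claim that the two rates in Theorem 2 are sharp.

# Appendix

## A A second-moment bound for twisted SMC

Fix $y$, and let $\pi$ be the law of $X^{1:T}$ given $Y=y$. Put $Z_t=\mathbb E\psi_t(X^t)$. We use the conventions $Z_{T+1}=\psi_{T+1}=\hat Z_{T+1}=1$ and $p/r_T=1$.

Define the unnormalized particle measures by
$$\hat\gamma_t(f)=\frac{\hat Z_{t+1}}K\sum_{k=1}^K(w_tf)(x_k^{t:T}),\qquad\hat Z_t=\hat\gamma_t(1).$$
For a set $F$ of paths let $W_F=\hat\gamma_1(1_F)/Z_1$, and let $W=\hat Z_1/Z_1$. The selected path lies in $F$ with probability $\mathbb E[W_F/W]$.

**Lemma 1.** *We have $\mathbb EW_F=\pi(F)$. Let $a_1=Z_1$, $a_2,\dots,a_T>0$ and $a_{T+1}=1$. Suppose that functions $H_s$ satisfy, along every path in $F$,*
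$$\mathbb E[\psi_t(X^t)\mid X^s=x^s]\le a_tH_s(x^s)\qquad(1\le t\le s\le T).\tag{3}$$
*Define*
$$\rho_s=\frac{p(x^s\mid x^{s+1})}{r_s(x^s\mid x^{s+1})}\cdot\frac{a_{s+1}H_s(x^s)}{\psi_{s+1}(x^{s+1})}.$$
*If $\sum_s\rho_s\le K$ on $F$, then every set $G$ of paths satisfies*
$$\mathbb E[W_FW_G]\le\pi(F)\pi(G)+\Delta,\qquad\Delta=\frac eK\sum_{s=1}^T\frac{Z_{s+1}}{a_{s+1}}\mathbb E_\pi[\rho_s1_F].$$

*Proof.* Let
$$\mathcal Q_tf(x^{t+1:T})=\frac{\int p(x^t\mid x^{t+1})\psi_t(x^t)f(x^{t:T})\,dx^t}{\psi_{t+1}(x^{t+1})}.$$
Given the history $\mathcal F_{t+1}$ through step $t+1$, the $K$ new paths are independent and identically distributed. Hence, for $f,g\ge0$,
$$\mathbb E[\hat\gamma_t(f)\mid\mathcal F_{t+1}]=\hat\gamma_{t+1}(\mathcal Q_tf),\tag{4}$$
$$\mathbb E[\hat\gamma_t(f)\hat\gamma_t(g)\mid\mathcal F_{t+1}]\le\hat\gamma_{t+1}(\mathcal Q_tf)\hat\gamma_{t+1}(\mathcal Q_tg)+\tfrac1K\hat\gamma_{t+1}(\mathcal Q_t(w_tfg))\,\hat\gamma_{t+1}(1).\tag{5}$$
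Iterating (4) gives $\mathbb E\hat\gamma_t(f)=\mathbb E[\psi_t(X^t)f(X^{t:T})]$, and in particular $\mathbb EW_F=\pi(F)$.

Now iterate (5), starting from $f=1_F$ and $g=1_G$, and divide by $Z_1^2$. Index the resulting terms by the steps $s_1<\dots<s_k$ at which the second summand is chosen. The empty set contributes $\pi(F)\pi(G)$.

At each chosen step the second test function is absorbed into the first and reset to $1$. Using $1_G\le1$ and setting $s_0=0$, a nonempty set therefore contributes at most
$$\frac{Z_{s_k+1}}{Z_1}\,\mathbb E_\pi\Big[1_F\prod_{i=1}^k\frac1K\,\frac p{r_{s_i}}\,\frac{\mathbb E[\psi_{s_{i-1}+1}\mid X^{s_i}]}{\psi_{s_i+1}}\Big]\le\frac{Z_{s_k+1}}{a_{s_k+1}}\,\mathbb E_\pi\Big[1_F\prod_{i=1}^k\frac{\rho_{s_i}}K\Big].$$
Here the inner expectations are under the unconditional chain, and the inequality is (3). Sum over sets with largest element $s$, and use $\prod_{t<s}(1+\rho_t/K)\le e$ on $F$. ∎

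## B The upper bound: full statement and proof

**Theorem 3.** *Assume (A1)–(A3). Suppose that $p/r_t\le\Gamma$ for all $t$, and that $\psi_t(x)\propto g((y-\hat y_t(x))/\sigma_t)$ for $t\ge2$, where*
$$A^{-1}e^{-|u|^2/(2c)}\le g(u)\le Ae^{-|u|}.\tag{6}$$
*For every $0<\alpha<\alpha(c)$ there is $C=C(m,c,A,\alpha)$ such that, for all $K\ge2$,*
$$\operatorname{err}(K)\le CT\Big(\frac{\Gamma\Lambda\log^mK}K\Big)^\alpha.$$

The scaled Gaussian twist satisfies (6) with its own $c$. The profile $e^{-|u|}$ satisfies it for every $c$. In both cases $A=e^{c/2}$ suffices. The mixture proposal has $\Gamma=1/(1-\theta)$.

In this appendix, $\lesssim$ hides constants depending on $m,c,A,\alpha$. We may assume $T\le K$. Constant factors in the twists do not affect the sampler, so we take $\psi_1=L_1$ and $\psi_t=g((y-\hat y_t)/\sigma_t)$.

**Notation.** Let $R=8\log K$. For fixed $y$ and $2\le t\le T$, define
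$$B_t=\{y':|y'-y|_\infty\le R\sigma_t\},\qquad a_t=\mathbb P(Y\in B_t),$$
and put $a_1=a_{T+1}=1$. These numbers are positive for almost every $y$. Set
$$h_s(x)=\max\Big\{L_s(x),\ \max_{2\le t\le s}\frac{\mathbb P(Y\in B_t\mid X^s=x)}{a_t}\Big\}.$$
Averaging $\pi$ over the observation amounts to evaluating these functions at $y=Y$ under the joint law of $(Y,X^{1:T})$. The next lemma is stated under that law.

**Lemma 2.** *For $1\le s\le T$,*
$$\mathbb E\Big[\Big(\frac{a_{s+1}h_s(X^s)}{\psi_{s+1}(X^{s+1})}\Big)^\alpha\Big]\lesssim(R^m\Lambda)^\alpha.$$

*Proof.* If $s<T$, rescale so that $\sigma_{s+1}=1$. In all cases $\sigma_s\in[1/2,1]$. Tile $\mathbb R^m$ by unit cubes $Q$ with centers $y_Q$, and let $3Q$ be the concentric cube of side three. Write $x=(x_M,z)$ and $1_Q=1\{Y\in Q\}$. Fix a small $\eta>0$.

*Step 1: use the leakage bound.* Let $\bar p_Q(x)=\sup_{y\in3Q}p_s(x\mid y)$. Since $p_s(x\mid y)=\mathcal N(x_M;y,\sigma_s^2I)\,p_s(z\mid y)$, (A3) gives a function $k_Q$ with
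$$\bar p_Q(x)\lesssim k_Q(z)\,\mathcal N\Big(x_M;y_Q,\frac{\sigma_s^2}{1-\eta}I\Big),\qquad\int k_Q\le6^m\Lambda.$$
For $y\in Q$, each $B_t$ either lies in $3Q$ or contains $Q$. Thus $h_s\le\bar p_Q/p_s+1/\mathbb P(Y\in Q)$. Also $\mathbb P(Y\in Q\mid X^s)/\mathbb P(Y\in Q)\le\bar p_Q/p_s$. Together these give
$$p_s(x)\,\mathbb E[h_s1_Q\mid X^s=x]\le2\bar p_Q(x).$$
For $s=T$, Hölder's inequality and (A2) now yield
$$\mathbb Eh_T^\alpha\lesssim\Lambda^\alpha\sum_Q\mathbb P(Y\in Q)^{1-\alpha}\lesssim\Lambda^\alpha.$$

Suppose from here on that $s<T$. Conditioning on $x$ will mean conditioning on $X^{s+1}=x$. Write $p=p_{s+1}$, $u=|x_M-y_Q|$ and $u'=|x_M-\hat y_{s+1}(x)|$. Convolving the preceding bound with the forward increment gives
$$p(x)\,\mathbb E[h_s1_Q\mid x]\lesssim\tilde k_Q(z)e^{-(1-\eta)u^2/2},\qquad\int\tilde k_Q\le6^m\Lambda.$$

*Step 2: a distant prediction forces a small density.* Define
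$$p^*(x)=p(x)\,\mathbb E\big[e^{(1-\eta)|Y-x_M|^2/2}\mid x\big].$$
The noise is standard normal, so $\int p^*=\eta^{-m/2}$. Jensen's and Markov's inequalities give, respectively,
$$p(x)\le p^*(x)e^{-(1-\eta)u'^2/2},\qquad p(x)\mathbb P(Y\in Q\mid x)\lesssim p^*(x)e^{-(1-2\eta)u^2/2}.$$
On $\{Y\in Q\}$ we have $|Y-\hat y_{s+1}|\le u+u'+\sqrt m$. By (6), $1/\psi_{s+1}\lesssim e^{(1+\eta)(u+u')^2/(2c)}$ there.

*Step 3: interpolate.* Let $\beta=\max\{1/2,1-1/c\}$. Then $\alpha<\alpha(c)=c\beta(1-\beta)\le\beta$. Writing $P_Q=\mathbb P(Y\in Q\mid x)$, conditional Hölder gives
$$p\,\mathbb E[h_s^\alpha1_Q\mid x]\le\big(p\,\mathbb E[h_s1_Q\mid x]\big)^\alpha(pP_Q)^{1-\alpha}\le\big(p\,\mathbb E[h_s1_Q\mid x]\big)^\alpha(pP_Q)^{\beta-\alpha}p^{1-\beta}.$$
Substituting Steps 1 and 2,
$$p\,\mathbb E\Big[\frac{h_s^\alpha1_Q}{\psi_{s+1}^\alpha}\,\Big|\,x\Big]\lesssim\tilde k_Q^\alpha(p^*)^{1-\alpha}\exp\Big\{\frac{\alpha(1+\eta)}{2c}(u+u')^2-\frac{1-2\eta}2\big(\beta u^2+(1-\beta)u'^2\big)\Big\}.$$
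Now $\beta(1-\beta)(u+u')^2\le\beta u^2+(1-\beta)u'^2$. Since $\alpha<c\beta(1-\beta)$, a sufficiently small $\eta$ makes the exponent at most $-\eta'u^2$ for some $\eta'>0$.

*Step 4: sum over cubes.* Let $q_Q$ be the probability that $Y$ lies within sup-distance $R$ of $Q$. Then $a_{s+1}\le q_Q$ for $y\in Q$, and $\sum_Qq_Q\lesssim R^m$. By Hölder's inequality, the required expectation is at most a constant times
$$\Big(\sum_Qq_Q\int\tilde k_Q\,e^{-\eta'u^2}dx\Big)^\alpha\Big(\int p^*\sum_Qe^{-\eta'u^2}dx\Big)^{1-\alpha}\lesssim(R^m\Lambda)^\alpha.\qquad∎$$

**Proof of Theorem 3.** We first bound the part of the twist that comes from outside $B_t$, and then apply Lemma 1.

With $N=(X^t_M-Y)/\sigma_t$, we have $(\hat y_t-Y)/\sigma_t=N-\mathbb E[N\mid X^t]$. Convexity and conditional Jensen give
$$\mathbb E\,e^{\xi|Y-\hat y_t|^2/\sigma_t^2}\le\mathbb E\,e^{4\xi|N|^2}=(1-8\xi)^{-m/2}\qquad(0\le\xi<1/8).\tag{7}$$
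Because $\alpha<c/4$, it follows that $\mathbb E\psi_t^{-\alpha}\lesssim1$ under the joint law, for $t\ge2$.

For fixed $y$, put
$$e_s(x)=\sum_{t=2}^s\frac{\mathbb E[\psi_t1\{Y\notin B_t\}\mid X^s=x]}{a_t},\qquad\bar e(y)=\sum_{t=2}^T\frac{\mathbb E[\psi_t1\{Y\notin B_t\}]}{a_t}.$$
Since $\psi_t\le A$ for $t\ge2$ and $\mathbb E[L_1\mid X^s]=L_s$, condition (3) holds with $H_s=Ah_s+e_s$. Moreover, $Z_t/a_t\le A+\bar e$ and $\int p_se_s\le\bar e$.

To average the $t$-th term of $\bar e$ over $y$, rescale to $\sigma_t=1$ and tile by unit cubes. For $y\in Q$ we have $a_t\ge\mathbb P(Y\in Q)$. On $\{Y\notin B_t\}$, (6) gives
$$\psi_t\le Ae^{|Y-\hat y_t|}e^{-R/2}e^{-|y-Y|/2}.$$
The average is therefore at most
$$Ae^{-R/2}\,\mathbb E\Big[e^{|Y-\hat y_t|}\sum_Q\sup_{y\in Q}e^{-|y-Y|/2}\Big]\lesssim K^{-4},$$
by (7). Hence $\mathbb E\bar e(Y)\lesssim K^{-3}$, and we may discard all $y$ with $\bar e(y)>1$ at that cost.

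For any remaining $y$ and any set $E$ of paths, let $F=E\cap\{\sum_s\rho_s\le K\}$. From $1/W\ge2-W$ and Lemma 1, the selected path lies in $E$ with probability at least
$$\pi(F)-\Delta\ge\pi(E)-e(A+1)\,\mathbb E_\pi\min\Big\{1,\sum_s\rho_s/K\Big\}.$$
The exact final draw cannot increase total variation. Thus, under the joint law,
$$\operatorname{err}(K)\lesssim K^{-3}+\sum_{s=1}^T\mathbb E\min\{1,\rho_s/K\}.\tag{8}$$

Given $Y=y$, the density of $X^s$ is $p_sL_s$. Splitting according to whether $a_{s+1}L_s>K$ gives
$$\mathbb P(a_{s+1}e_s>1)\le\mathbb P(a_{s+1}L_s>K)+K\,\mathbb E\bar e(Y)\lesssim(R^m\Lambda/K)^\alpha.$$
The last inequality uses Lemma 2, $L_s\le h_s$ and $\psi_{s+1}\le A$.

Outside this event, $\rho_s\le\Gamma(Aa_{s+1}h_s+1)/\psi_{s+1}$. By $\min\{1,x\}\le x^\alpha$, Lemma 2 and $\mathbb E\psi_{s+1}^{-\alpha}\lesssim1$, each summand in (8) is $\lesssim(\Gamma R^m\Lambda/K)^\alpha$. ∎

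## C The lower bounds: full statement and proof

Fix $c>0$, $\kappa\in(0,1]$ and $\eta\in(0,1)$. Call a level $t\ge2$ *usable* if
$$\sigma_t\ge(1+\kappa)\sigma_{t-1}\qquad\text{and}\qquad\sigma_t\le1/\log K.$$
Let $S$ be the number of usable levels.

**Theorem 4.** *There are $C,\Lambda_0,K_0$, depending only on $c,\kappa,\eta$, with the following property. Let $K\ge K_0$ and let the schedule satisfy (A1). In each case below there is a prior with $m=1$, $Y\sim\mathcal N(0,1)$ and $d\le4+S/\log K$ that satisfies (A3) with $\Lambda=\Lambda_0$ and has the stated error.*

*(a) For the scaled twist and any $\theta\in[0,1]$,*
$$\operatorname{err}(K)\ge C^{-1}\min\{1,SK^{-\alpha(c)-\eta}\}-CTK^{-1+\eta}.$$

*(b) For the scaled twist and $\theta=1$,*
$$\operatorname{err}(K)\ge C^{-1}\min\{1,Se^{-C(\log K)^{1/3}}\}-CTK^{-1+\eta}.$$

*(c) For the matched twist with $c\ge1$ and any $\theta\in[0,1]$,*
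$$\operatorname{err}(K)\ge C^{-1}\min\{1,S(\log K)^{-3}\}-CTK^{-1/11}.$$

We build a prior with two components that are equally likely given any $y$. The sampler handles the first well and loses paths of the second, so it outputs the first too often.

We may assume $S\ge1$ and $T\le K$. Implied constants depend only on $c,\kappa,\eta$, and $o(1)$ refers to $K\to\infty$, uniformly over schedules. Write $\varphi$ for the standard normal density.

### C.1 The prior

Put $b=(4+2\sqrt c)\sqrt{\log K}$ and $\ell=\sqrt{10/(c\eta)}$. Starting from the largest usable level, take every $\lceil5\log K/\log(1+\kappa)\rceil$-th one. This gives levels $t_1>\dots>t_n$ such that
$$S/\log K\lesssim n\le1+S/\log K,\qquad s_{j+1}\le K^{-5}s_j,\quad\text{where }s_j=\sigma_{t_j}.$$
Set $s_{n+1}=K^{-5}s_n$. Let $\tau_j$ be the power of two in $[20bs_j,40bs_j)$. For large $K$, $\tau_1\le1$.

**Flags.** In C.4 we choose a gap $a\in[1,b]$ and widths $\omega,\omega'\in[K^{-2},1]$. Let the *flag* $f_j$ be the $\tau_j$-periodic indicator of the pattern $J\cup J'$, where
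$$J=s_j[0,\omega),\qquad J'=s_j[a,a+\omega').$$
Round the endpoints to multiples of $\tau_{j+1}$. They move by $O(bK^{-5}s_j)$, which affects the estimates below only by factors $1+o(1)$. Different flags now depend on disjoint blocks of binary digits.

Let $\iota$ be a fair bit independent of $Y\sim\mathcal N(0,1)$. For a large $D$, define
$$X^0=\begin{cases}(Y,\ \ell Y,\ 0,\ 0,\dots,0),&\iota=0\quad\text{(Gaussian component)},\\ (Y,\ 0,\ D,\ 10bs_1f_1(Y),\dots,10bs_nf_n(Y)),&\iota=1\quad\text{(flagged component)}.\end{cases}$$

**Leakage.** The integral in (A3) is at most the average of its values for the two components. For the Gaussian component it equals $1+\ell/\sqrt{2\pi}$.

For the flagged component at noise level $\sigma$, let $j$ be the first index with $\tau_{j+1}<\sigma$, or $j=n+1$ if there is none. On an interval of length $\sigma$, the flags before $j$ jointly take at most two values. Flag $j$ contributes a factor of at most two. Each flag $i>j$ contributes a factor of at most $1+10bs_i/\sigma$, and these factors have product at most $e$. So $\Lambda_0=4e+\ell$ suffices for every $D$.

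**Separating the components.** We analyze the limit $D=\infty$, in which the components occupy disjoint copies of $\mathbb R^d$ and each particle keeps its component.

To justify this, translate each component back to the origin. On bounded sets, the other component's contributions to the densities, the conditional moments of $Y$ and their gradients tend uniformly to zero. The joint density of a whole run, including ancestor indices and the output's component, therefore converges pointwise to that of the limit model. By Fatou's lemma, the lower limit of the probability of outputting $\iota=0$ is at least its value in the limit model. A sufficiently large finite $D$ thus loses at most $1/K$ in our bounds.

### C.2 Lost paths bias the output

A *trap* $\mathcal T_j$ is a set of triples $(y,x^{t_j},x^{t_j-1})$ in the flagged component. Let $P$ be the probability, under the true joint law, that at least one trap occurs. The mass of a trap under the twist and proposal is
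$$\tilde\nu_j=\int_{\mathcal T_j}p_{t_j}(x)\,\psi_{t_j}(x)\,r_{t_j-1}(x'\mid x)\,dy\,dx\,dx'.$$
Here the twists are normalized as densities in $y$. In particular, $\psi_1=\varphi(y)L_1$.

**Lemma 3.** *Let $\delta=TK^{-1+\eta}$ in cases (a) and (b), and $\delta=TK^{-1/11}$ in case (c). Averaged over $Y$, the sampler outputs the Gaussian component with probability at least*
$$\frac12+\frac P2-O\Big(\delta+K\sum_j\tilde\nu_j\Big).$$

*Proof.* We may assume that $\delta$ is below a small constant.

*Step 1: the Gaussian component has moderate weights.* Let $\mathbf e=(1,\ell,0,\dots,0)$. On this component,
$$\hat y_t(x)=\frac{\langle\mathbf e,x\rangle}{\sigma_t^2+|\mathbf e|^2},\qquad V_t=\frac{\sigma_t^2}{\sigma_t^2+|\mathbf e|^2}.$$
For $t\ge2$ we have $1\lesssim V_t/v_t\le\chi$, where $\chi=\eta/10$ in cases (a) and (b), and $\chi=1$ in case (c). Also $v_1=V_1$ and $V_{t+1}\le4V_t$. For $t\le s$,
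$$\mathbb E[\psi_t\mid X^s]=\mathcal N(y;\hat y_s,V_s-V_t+v_t)\le(2\pi V_s)^{-1/2}.$$
Thus (3) holds on this component with $a_t=\varphi(y)$ for $t\le T$ and $H_s=(2\pi V_s)^{-1/2}/\varphi(y)$.

Let $u_t=(y-\hat y_t)/\sqrt{V_t}$. Let $\zeta_t$ be the standardized innovation of $x^t$ given $x^{t+1}$ in direction $\mathbf e$. Each is standard normal under the joint law given $\iota=0$.

The conditional variance in direction $\mathbf e$ is at least $(\sigma_{t+1}^2-\sigma_t^2)/4$, and $|\nabla\hat y_{t+1}|\le\sqrt{V_{t+1}}/\sigma_{t+1}$. The shift (1) is parallel to $\mathbf e$, so it measures at most $2\chi|u_{t+1}|$ conditional standard deviations. If all $|u_t|$ and $|\zeta_t|$ are at most $R$, then for every $\theta$,
$$p/r_s\le e^{4\chi R^2},\qquad\rho_s\lesssim e^{5\chi R^2}\quad(s<T),\qquad\rho_T=V_T^{-1/2}e^{y^2/2}.$$

Take $R^2=2\log K$ in cases (a) and (b), and $R^2=\frac2{11}\log K$ in case (c). Let $F$ consist of the Gaussian-component paths with all $|u_t|,|\zeta_t|\le R$, except that $F=\varnothing$ when $\rho_T>K/2$. Then $\sum_s\rho_s\le K$ on $F$.

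We have $\int Z_t\,dy=1$ for $t\le T$. We also have $\mathbb P(\rho_T>K/2)\lesssim1/K$ and $\mathbb E[\rho_T1\{\rho_T\le K/2\}]\lesssim\sqrt{\log K}$. These facts and a Gaussian union bound give
$$\mathbb E_Y\Delta\lesssim\delta,\qquad\mathbb E_Y\big[\tfrac12-\pi(F)\big]\lesssim\delta.\tag{9}$$

*Step 2: particles rarely enter a trap.* Fix $y$ with $\pi(F)\ge1/4$. By Lemma 1, the martingale $U_t=\mathbb E[W_F\mid\mathcal F_t]$ has mean $\pi(F)$ and variance at most $\Delta$. By Doob's inequality, it stays above $1/8$ except with probability at most $64\Delta$.

By (4), $U_t=\hat\gamma_t(\mathcal Q_{t-1}\cdots\mathcal Q_11_F)/\varphi(y)$. The test function vanishes on the flagged component. On the Gaussian component it is at most $\mathcal N(y;\hat y_t,V_t)/\psi_t\le\sqrt{v_t/V_t}\lesssim1$. So $\hat Z_t\gtrsim\varphi(y)$ whenever $U_t\ge1/8$.

Given $\mathcal F_{t_j}$, the expected number of particles proposed into $\mathcal T_j$ is $K\hat\gamma_{t_j}(r_{t_j-1}(\mathcal T_j\mid\cdot))/\hat Z_{t_j}$. Let $\tilde\nu_j(y)$ denote the integral defining $\tilde\nu_j$ with $y$ held fixed. By (4), the probability that any particle enters a trap satisfies
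$$\mathbb P(\mathrm{hit})\lesssim\Delta+K\sum_j\tilde\nu_j(y)/\varphi(y).\tag{10}$$

*Step 3: normalization transfers the lost mass.* Let $G\supset F$ be the set of paths that avoid all traps, and put $\mu=\pi(G)\ge1/2$. If there is no hit, then $W=W_G$ and
$$\frac{W_F}W\ge\frac{W_F(2\mu-W_G)}{\mu^2}.$$
The right side never exceeds one. By Lemma 1, the selected path therefore lies in $F$ with probability at least
$$\frac{\pi(F)}\mu-4\Delta-\mathbb P(\mathrm{hit})\ge\frac12+\frac{1-\mu}2-4\big(\tfrac12-\pi(F)\big)-4\Delta-\mathbb P(\mathrm{hit}).$$
Substitute (10). The resulting lower bound is also valid when $\pi(F)<1/4$, because it is then negative. Average over $y$, using (9) and $\mathbb E_Y(1-\mu)=P$. ∎

### C.3 The traps

Let $I\subset[0,b/2]$ be an interval, to be chosen in C.4. In the flagged component, $x^0$ is a function of $y$. Put $N=(x^{t_j}-x^0)/s_j$, and define $\mathcal T_j$ by three conditions:

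1. $y\in[0,1)$ lies in a periodic copy of the interval $J$ of flag $j$;
2. $N_1\in I$ and $|N|_\infty\le b$;
3. $|x_1^{t_j-1}-y|\le bs_j$.

**Probability of a trap.** Let $\nu=(\omega/b)\int_I\varphi$. The first two conditions have probability $\asymp\nu$. Given $X^0$ and $X^{t_j}$, the variable $(X_1^{t_j-1}-Y)/s_j$ is Gaussian with variance at most $1/4$. Under condition 2 its mean lies in $[0,b/2]$. Hence $\mathbb P(\mathcal T_j)\asymp\nu$.

For $i\ne j$ we have $\mathbb P(\mathcal T_i\cap\mathcal T_j)\lesssim\nu^2$. Indeed, the conditions on $y$ are independent under the uniform law on $[0,1)$, which is comparable to $\varphi$ there. The two variables $N_1$ have correlation at most $K^{-5}$, so their joint density on $I\times I$ is comparable to the product density.

Keep all the flags, but use only the first $n'=\min\{n,\lceil1/\nu\rceil\}$ traps. The second-moment inequality gives $P\gtrsim n'\nu$. The true conditional probability of $\iota=0$ is $1/2$. Lemma 3 therefore shows that
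$$K\max_j\tilde\nu_j=o(\nu)\quad\Longrightarrow\quad\operatorname{err}(K)\ge C^{-1}\min\Big\{1,\frac{S\nu}{\log K}\Big\}-C\delta.\tag{11}$$

**The posterior inside a trap.** Suppose that $(y,x)$ satisfies conditions 1 and 2. From now on, measure lengths in units of $s_j$, starting at the left endpoint of the copy of $J$ that contains $y$. The density of $Y$ given $X^{t_j}=x$ is proportional to a function of $y'$ equal to
$$\begin{cases}(1+o(1))\,e^{-(x_1-y')^2/2}&\text{on this copy of }J\cup J',\\ O\big(e^{-40b^2}e^{-(x_1-y')^2/4}\big)&\text{elsewhere.}\end{cases}\tag{12}$$

To check this, divide the prior density and each flag's likelihood by their values at $y$.

- The prior ratio is at most two everywhere, and is $1+o(1)$ on the pattern.
- The flags $i>j$ have total amplitude $O(bK^{-5})$, so together they contribute $1+o(1)$.
- Each flag $i\le j$ has amplitude at least $10b$ and noise at most $b$. It contributes $1$ if $f_i(y')=f_i(y)$, and at most $e^{-40b^2}$ otherwise.

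All flags $i\le j$ are constant on this copy of the pattern. Any other point with $f_j(y')=1$ satisfies $|x_1-y'|\ge16b$. This proves (12).

The pattern has mass at least $e^{-b^2}$ in (12). Its complement therefore contributes $O(e^{-30b^2})$ to the posterior probability and to the first two moments.

### C.4 Proof of Theorem 4

It remains to choose $a,\omega,\omega',I$ and verify the premise of (11). Write $p(y\mid x)$ for the posterior density just described, and abbreviate $\hat y=\hat y_{t_j}(x)$, $V=V_{t_j}(x)$ and $\psi=\psi_{t_j}(x)$.

**Case (a).** Let $\lambda=\max\{0,1-2/c\}$, the minimizer in (2). Define $a$ by
$$(\lambda+1/c)a^2/2=(1+\eta/2)\log K,$$
and take
$$\omega=e^{-\lambda a^2/2},\qquad\omega'=1,\qquad x_*=(1-\lambda)a/2,\qquad I=[x_*+3,x_*+4].$$
These choices meet the restrictions above for large $K$. They also satisfy $e^{-(a-x_*)^2/2}=\omega e^{-x_*^2/2}$.

In the trap, $x_1\in[x_*+3,x_*+5]$. By (12), the mass of $J$ is $\lesssim\omega e^{-(x_*+2)^2/2}$. Up to constants, the mass of $J'$ lies between $e^{-(a-x_*-2)^2/2}$ and $e^{-(a-x_*-5)^2/2}$. The posterior probability of $J$ is thus $O(e^{-2a})$, and
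$$\hat y-y\ge a-2,\qquad p(y\mid x)\ge e^{-O(a)}/\omega.$$
It follows that
$$\frac{\psi}{p(y\mid x)}\le e^{-(\lambda+1/c)a^2/2+O(a)}=K^{-1-\eta/2+o(1)}.$$
Integrating over conditions 1 and 2 gives $\tilde\nu_j\le K^{-1-\eta/2+o(1)}\nu$, whatever the proposal. Finally,
$$\nu=b^{-1}e^{-(1+\lambda)^2a^2/8+O(a)}=K^{-(1+\eta/2)\alpha(c)+o(1)}.$$
Since $\alpha(c)<1$, (11) proves (a).

**Case (b).** Take
$$a=C_1b^{1/3},\qquad\omega=\omega'=1/a,\qquad I=[a/2,a/2+1/a],$$
where $C_1$ is a large constant. Every point of the pattern is at distance $a/2+O(1/a)$ from $x_1$. By (12), both $J$ and $J'$ have posterior probability bounded below by an absolute constant. Thus $\hat y-y\gtrsim a$ and $V\gtrsim a^2$, with constants independent of $C_1$.

Differentiating the posterior gives $\partial\hat y/\partial x_1=V$ in our units. Put $\gamma=\sigma_{t_j-1}^2/\sigma_{t_j}^2\le(1+\kappa)^{-2}$. The first coordinate of the shift (1) is $(1-\gamma)(y-\hat y)V/c$. Its magnitude is at least $4b$ if $C_1$ is large enough.

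The first coordinate of an unguided move has the law of
$$\gamma x_1+(1-\gamma)Y'+\sqrt{\gamma(1-\gamma)}\,\xi,$$
where $Y'$ follows the posterior and $\xi$ is an independent standard normal. By (12), this lies within $2b$ of $y$ except with probability $O(e^{-2b^2})$. After the shift, condition 3 therefore holds with probability at most $K^{-16}$.

Since $\int p_{t_j}\psi\,dy\,dx=1$, we obtain $\tilde\nu_j\le K^{-16}$. On the other hand, $\nu\ge e^{-O(a^2)}\ge e^{-O((\log K)^{1/3})}$. Now (11) proves (b).

**Case (c).** Take
$$a=1,\qquad\omega'=(C_1\log K)^{-1/2},\qquad\omega=\omega'^3,\qquad I=[0,1].$$
By (12), the posterior density is $\asymp1/\omega'$ throughout the pattern, so $J$ has posterior probability $\asymp\omega'^2$. Consequently $V\asymp\omega'^2$ and $\hat y-y\ge1/2$, with constants independent of $C_1$. For a sufficiently large $C_1$, the matched twist satisfies
$$\frac{\psi}{p(y\mid x)}\lesssim\exp\Big(-\frac1{8cV}\Big)\le K^{-2}.$$
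Integrating as in case (a) gives $\tilde\nu_j\lesssim K^{-2}\nu$. Here $\nu\asymp(\log K)^{-2}$, so (11) proves (c). ∎
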